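# A Short Proof that Active Sampling Increases the SNR of Count Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

Active Sampling Count Sketch (ASCS), due to Dai, Desai, Heckel and Shrivastava, inserts a variable into a count sketch only when its estimate clears a rising threshold. Their main theorem bounds from below the resulting gain in signal-to-noise ratio (SNR). We give a short, self-contained proof of this bound, with the same constants, by a union bound and moment estimates. The original statement leaves the range of the time $t$ unspecified. We prove it for all parameters once $t$ exceeds the exploration time by $C\sqrt T$, where $T$ is the stream length. We also prove it at every sampling time unless the signal density is exponentially small in the bucket load. A counterexample shows that the statement is false if both restrictions are dropped.

## 1 Introduction

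A covariance matrix with trillions of entries cannot be stored, but a count sketch (CS) [2] can locate its large entries. The obstacle is sampling noise from the many entries whose mean is zero. ASCS [1] keeps most of this noise out of the sketch.

**Problem Setting:** ASCS inserts every variable for the first $T_0=cT$ steps and then applies a threshold with slope parameter $\theta$. The main theorem of [1], its Theorem 3, concerns one hash table. It asserts that for any positive $\theta$ below the signal mean, any $\delta^*>1-p_0$ and all large $T$,

$$
\mathrm{SNR}^{(t)}_{ASCS}\ \ge\ \frac{1-\delta^*}{\Phi\!\left(-\frac{\theta(\sqrt t-\sqrt{T_0})}{\kappa_0\sigma}\right)p_0+1-p_0}\cdot \mathrm{SNR}_{CS}. \tag{1}
$$

Here $p_0$ is the probability of avoiding a collision with a signal, and $\kappa_0^2$ is the mean bucket load on that event. The variance of a sample is $\sigma^2$, and $\Phi$ is the standard normal distribution function.

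**The original argument:** The proof sketch in [1] goes through two auxiliary theorems. The first bounds the loss of signals at time $T_0$. The second bounds later losses by comparing the adaptive counter with a worst case, forming an exponential supermartingale, applying a maximal inequality, and integrating over the counter value at time $T_0$.

Two steps of that argument are incomplete. The bound on later losses does not tend to zero when $\theta$ is at least half the signal mean. Also, the collision noise, which is a mixture of Gaussians, is treated as having the tail of one Gaussian with the same variance.

**Central idea:** We never need the law of the adaptive counter, because the threshold moves linearly while noise moves like a square root.

- For a signal, the counter equals an ordinary Gaussian sum as long as that sum stays above the threshold. The margin has order $T$, so a union bound suffices.
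- For noise, Chebyshev's inequality suffices once $t-T_0\gg\sqrt T$. Before that, the counter has moved by only $O(T^{1/4})$ since time $T_0$, which is negligible.

**Our contributions:** Theorem 1 proves (1) for all parameters when $t\ge T_0+C\sqrt T$. This covers the reading given in [1, Section 7.3], where the bound is described as holding for sufficiently large $t$. Theorem 1 also proves (1) for every $T_0<t\le T$ when the signal density is at least $e^{-\kappa_0^2}$.

We do not prove (1) for all parameters and all $t$ simultaneously, because that statement is false (Theorem 2). The two auxiliary theorems of [1] are neither used nor reproved.

## 2 Related Work

Two lines of work are relevant: the analysis of count sketches, and sequential sparse recovery.

**Analysis of count sketches:** Dai et al. [1] give the only earlier argument for (1) that we know. We keep their reduction of the SNR to two sampling probabilities, and their split according to whether a variable collides with a signal.

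Charikar, Chen and Farach-Colton [2] introduced count sketch. Excluding heavy collisions and controlling the rest by a second moment is their method. Conditioning on the binomial load of a bucket is also standard; see Cohen et al. [3, Lemma 4.1].

**Sequential sparse recovery:** Haupt, Castro and Nowak [4] and Malloy and Nowak [5] repeatedly discard coordinates that look like noise. The proof of [5, Theorem 4] controls lost signals by a Gaussian tail and a union bound over rounds. Our Lemma 1 applies that device to variables that share a counter.

## 3 Problem statement

We use the model of [1]. Fix integers $p\ge2$ and $R\ge1$, and reals $\alpha,c\in(0,1)$, $\sigma>0$ and $0<\theta<u$.

The means $\mu_1,\dots,\mu_p$ are independent. Each equals $u$ (a *signal*) with probability $\alpha$, and $0$ (*noise*) otherwise. Given the means, the samples $X_j^{(t)}\sim N(\mu_j,\sigma^2)$ are independent over $j\le p$ and $t\le T$. In [1] normality is assumed for sample means. For i.i.d. samples this is equivalent, as one sees by taking roots of characteristic functions.

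The buckets $h(j)\in\{1,\dots,R\}$ and signs $s(j)\in\{\pm1\}$ are uniform, mutually independent, and independent of the means and samples. As in the computation of $p_0$ in [1], probabilities are taken over all this randomness.

**ASCS with one hash table:** Let $T_0=cT$, rounded up if necessary, and let $\tau^{(t)}=\theta(t-T_0)/T$. The counters $W_1,\dots,W_R$ start at zero. Inserting $j$ at time $t$ adds $s(j)X_j^{(t)}/T$ to $W_{h(j)}$. The estimate $\hat\mu_j^{(t)}$ is the value of $s(j)W_{h(j)}$ after step $t$. Algorithm 2 of [1] has two periods:

1. *Exploration, $t\le T_0$.* Insert every $j$.
2. *Sampling, $T_0<t\le T$.* Insert those $j$ with $\hat\mu_j^{(t-1)}\ge\tau^{(t-1)}$.

**Notation:** Throughout, $o(1)$ refers to $T\to\infty$ and is uniform over $T_0<t\le T$. Put

$$
q=\frac{1-\alpha}{R-\alpha}\le\frac1R,\qquad \kappa_0^2=1+(p-1)q,\qquad p_0=\Big(1-\frac\alpha R\Big)^{p-1},\qquad z_t=\frac{\theta(\sqrt t-\sqrt{T_0})}{\kappa_0\sigma}.
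$$

Fix a variable $i$. Let $B=\{j:h(j)=h(i)\}$ and $\varepsilon_j=s(i)s(j)$, and write

$$
S_n=T\hat\mu_i^{(n)}=\sum_{k\le n}\ \sum_{j\in B}\varepsilon_jX_j^{(k)}\,\mathbf 1\{j\text{ is inserted at time }k\}.
$$

For $n\ge T_0$, a variable $j\in B$ is inserted at time $n+1$ exactly when $\varepsilon_jS_n\ge\theta(n-T_0)$.

Call $i$ *clean* if $B\setminus\{i\}$ contains no signal. This event has probability $p_0$ and is independent of $\mu_i$. Conditionally on it, $|B|$ has the law of $M=1+N$ with $N\sim\mathrm{Bin}(p-1,q)$, so $\mathbb EM=\kappa_0^2$. For $z\ge0$ define the continuous function

$$
\Psi(z)=\mathbb E\,\Phi\big(-2\kappa_0z/\sqrt M\big).
$$

Chebyshev's inequality gives $\Phi(-y)\le1/(2y^2)$ for $y>0$. Hence $\Psi(z)\le1/(8z^2)$.

**Performance metric:** The SNR at time $t$ is the expected sum of squares of the signal samples inserted at that time, divided by the same quantity for noise. Let $f_S(t)$ and $f_N(t)$ be the probabilities that $i$ is inserted at time $t$, given $\mu_i=u$ and $\mu_i=0$ respectively. The decision precedes the new sample, so

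$$
\mathrm{SNR}^{(t)}_{ASCS}=\frac{\alpha(u^2+\sigma^2)f_S(t)}{(1-\alpha)\sigma^2f_N(t)}=\frac{f_S(t)}{f_N(t)}\,\mathrm{SNR}_{CS}. \tag{2}
$$

## 4 Analysis of ASCS

This section states the results. The proofs are in Section 6.

### 4.1 Sampling probabilities

**Lemma 1.** $f_S(t)\ge\sqrt{p_0}-o(1)$.

**Lemma 2.** $\Pr[\,i\text{ is inserted at time }t\mid\mu_i=0,\ i\text{ clean}\,]=\Psi(z_t)+o(1)$.

**Interpretation:** The numerator of (1) asks only for a fraction $p_0$ of the signals. Lemma 1 retains more, because a collision between signals of the same sign is harmless. The surplus lets us absorb an error in the noise probability of up to

$$
\Delta=(p_0^{-1}-1)(p_0^{-1/2}-1)>0 .
$$

### 4.2 ASCS increases SNR

**Theorem 1.** *For every $\delta^*>1-p_0$ there is a $T'$ such that, for all $T\ge T'$, inequality (1) holds at every $t\in(T_0,T]$ satisfying*

$$
\Psi(z_t)\le\Phi(-z_t)+\Delta. \tag{3}
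$$

*In particular, (1) holds*

*(a) for all parameters, whenever $T_0+C\sqrt T\le t\le T$, where $C=\kappa_0\sigma/(\theta\sqrt\Delta)$;*

*(b) for all $t\in(T_0,T]$, whenever $\alpha\ge e^{-\kappa_0^2}$.*

**Interpretation:** The condition in (b) is mild for a sketch that compresses substantially. With $p/R=20$ and $\alpha=0.005$, as in the simulation of [1, Section 7.3], we have $e^{-\kappa_0^2}<10^{-8}$.

The Gaussian tail step in [1] amounts to asserting that $\mathbb E\,\Phi(-y/\sqrt M)\le\Phi(-y/\kappa_0)$. Wherever this is valid at $y=2\kappa_0z_t$, it gives $\Psi(z_t)\le\Phi(-2z_t)$ and hence (3). Granting that step, Theorem 1 would therefore give (1) with no restriction.

### 4.3 Necessity of a restriction

**Theorem 2.** *Let $R\ge5$, $p\ge17$ and $\delta^*=1/2$, and fix any admissible $u,\sigma,\theta,c$. If $\alpha$ is small enough, then $\delta^*>1-p_0$, and for every large $T$ inequality (1) fails at some $t=T_0+\Theta(\sqrt T)$.*

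**Interpretation:** For extremely small $\alpha$, rare overloaded buckets let through more noise than (1) allows. Thus the order $\sqrt T$ in (a) cannot be reduced, and (b) needs some lower bound on $\alpha$.

### 4.4 A two-sided test

Algorithm 2 of [1] tests $\hat\mu_j\ge\tau$, but Section 7.1 there describes the sampled variables by $|\hat\mu_j|\ge\tau$. The same proof handles this reading.

**Theorem 3.** *Suppose the two-sided test is used to define the SNR, with either test in the algorithm. Then Theorem 1(a) holds unchanged, and Theorem 1(b) holds with $2\Phi$ in place of $\Phi$ in (1). Without this factor, (1) fails at $t=T_0+1$ for all large $T$ whenever $1-p_0<\delta^*<p_0/2$.*

## 5 Conclusion

The SNR guarantee for ASCS follows from comparing a linear threshold with square-root fluctuations. No maximal inequality or boundary-crossing calculation is needed, and one argument covers every slope $0<\theta<u$. For large $T$, the original bound can fail only during the first $O(\sqrt T)$ sampling steps. For the one-sided test, failure also requires $\alpha<e^{-\kappa_0^2}$.

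## 6 Proofs of theorems

**Proof of Lemma 1:** Condition on $\mu_i=u$. The probability that every signal $j\in B$ has $\varepsilon_j=1$ is $(1-\frac{\alpha}{2R})^{p-1}\ge\sqrt{p_0}$. Fix any such $(\mu,h,s)$.

Let $Z_n$ be the value that $S_n$ would take if, after time $T_0$, we always inserted exactly the $j\in B$ with $\varepsilon_j=1$. It is Gaussian, with mean at least $un$ and variance at most $p\sigma^2T$. For $n\ge T_0$, its mean exceeds $\theta(n-T_0)$ by at least $ucT$. By a union bound, $Z_n>\theta(n-T_0)$ for all $T_0\le n<T$, except with probability at most

$$
T\,\Phi\Big(-\frac{uc\sqrt T}{\sigma\sqrt p}\Big)=o(1).
$$

Suppose all these inequalities hold. If $S_n=Z_n$, then within $B$ the algorithm next inserts exactly the $j$ with $\varepsilon_j=1$, so $S_{n+1}=Z_{n+1}$. Since $S_{T_0}=Z_{T_0}$, induction shows that $i$ is inserted at every step. $\square$

**Proof of Lemma 2:** Condition on $\mu_i=0$ and on $i$ being clean. Put $m=t-1-T_0$, so that the probability in question is $\Pr[S_{t-1}\ge\theta m]$.

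Given $(\mu,h,s)$ and the past samples, each increment of $S$ has mean zero and variance at most $p\sigma^2$, whichever variables are inserted. The increments are therefore orthogonal, and

$$
\mathbb ES_{t-1}^2\le p\sigma^2T,\qquad \mathbb E(S_{t-1}-S_{T_0})^2\le p\sigma^2m. \tag{4}
$$

If the lemma were false, its error would stay bounded away from zero along some sequence of pairs $(T,t)$ with $T\to\infty$. Pass to a subsequence on which $m/\sqrt{T_0}\to x\in[0,\infty]$.

If $x=\infty$, Chebyshev's inequality gives $\Pr[S_{t-1}\ge\theta m]\le p\sigma^2T/(\theta m)^2\to0$. Also $z_t\to\infty$, so $\Psi(z_t)\to0$.

If $x<\infty$, then $(S_{t-1}-S_{T_0})/\sqrt{T_0}\to0$ in probability by (4). The variable $S_{T_0}/\sqrt{T_0}$ has the fixed continuous law of $\sigma\sqrt M\,G$, where $G$ is standard normal and independent of $M$. Hence

$$
\Pr[S_{t-1}\ge\theta m]\to\mathbb E\,\Phi\Big(-\frac{\theta x}{\sigma\sqrt M}\Big).
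$$

This is also the limit of $\Psi(z_t)$, because $\sqrt t-\sqrt{T_0}=(m+1)/(\sqrt t+\sqrt{T_0})\to x/2$.

In both cases the error tends to zero, a contradiction. $\square$

**Proof of Theorem 1:** Let $D_t=p_0\Phi(-z_t)+1-p_0$ be the denominator in (1). Since $D_t\ge1-p_0>0$, we have $p_0\Delta\le(p_0^{-1/2}-1)D_t$. Under (3), Lemma 2 gives

$$
f_N(t)\le p_0\Psi(z_t)+1-p_0+o(1)\le D_t+p_0\Delta+o(1)\le(1+o(1))\frac{D_t}{\sqrt{p_0}}.
$$

By Lemma 1, $f_S(t)/f_N(t)\ge(1-o(1))\,p_0/D_t$. As $p_0>1-\delta^*$, identity (2) yields (1) for all large $T$. It remains to check (3) in the two cases.

*Part (a).* Here $z_t\ge\theta(t-T_0)/(2\kappa_0\sigma\sqrt T)\ge1/(2\sqrt\Delta)$. Hence $\Psi(z_t)\le1/(8z_t^2)\le\Delta/2$.

*Part (b).* When $M\le4\kappa_0^2$ we have $2\kappa_0z/\sqrt M\ge z$. Therefore

$$
\Psi(z)\le\Phi(-z)+\Pr[M>4\kappa_0^2].
$$

Put $\lambda=\mathbb EN=\kappa_0^2-1$. Differentiating $\mathbb Ey^N=(1-q+qy)^{p-1}$ twice at $y=e$ gives

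$$
\mathbb E\big[N(N-1)e^{N-2}\big]\le\lambda^2e^{(e-1)\lambda}\le\lambda^2e^{2\lambda}.
$$

If $M>4\kappa_0^2$, then $N>4\lambda+3$, so $N\ge4$ and $N(N-1)e^{N-2}\ge12e^{4\lambda+1}$. Markov's inequality and $\alpha\ge e^{-\kappa_0^2}$ now give

$$
\Pr[M>4\kappa_0^2]\le\frac e{12}\lambda^2e^{-2\kappa_0^2}\le\frac{\alpha^2\lambda^2}4\le\frac\Delta2 .
$$

The last step uses $p_0^{-1}\ge e^{\alpha(p-1)/R}\ge e^{\alpha\lambda}$, which implies $\Delta\ge(\alpha\lambda)(\alpha\lambda/2)$. $\square$

**Proof of Theorem 2:** Let $\alpha\le1/2$ and $\rho=\sqrt{84/85}$. Then $q\ge1/(2R)$ and $4\kappa_0^2/p\le4(p+4)/(5p)\le\rho^2$. Keeping only the outcome $M=p$ gives

$$
\Psi(z)\ge(2R)^{1-p}\,\Phi(-\rho z).
$$

Since $\Phi(-\rho z)/\Phi(-z)\to\infty$ as $z\to\infty$, we can fix $z>0$, independently of $\alpha$, such that $\Psi(z)\ge8\beta$, where $\beta=\Phi(-z)<1/2$. Take $\alpha$ so small that $1-p_0<\beta$. Then $\delta^*>1-p_0$ and $p_0>1/2$.

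Let $t=\lceil(\sqrt{T_0}+\kappa_0\sigma z/\theta)^2\rceil$. Then $t=T_0+\Theta(\sqrt T)$, $z_t\ge z$ and $z_t\to z$. By Lemma 2, for large $T$,

$$
f_N(t)\ge p_0\Psi(z)-o(1)>4\beta .
$$

By (2), the true gain is less than $1/(4\beta)$. But $D_t<2\beta$, so the gain claimed in (1) exceeds $1/(4\beta)$. $\square$

**Proof of Theorem 3:** Identity (2) still holds when $f_S$ and $f_N$ are the probabilities of passing the two-sided test.

If the algorithm is unchanged, $f_S$ can only increase, so Lemma 1 holds. If the algorithm also uses the two-sided test, define $Z_n$ by inserting all of $B$ at every step. The union bound and the induction then apply as before.

In Lemma 2, the bounds (4) hold for either algorithm. The event becomes $|S_{t-1}|\ge\theta m$, so $\Psi$ is replaced by $2\Psi$. The proof of Theorem 1 showed that $2\Psi(z_t)\le\Delta$ in case (a), and that $2\Psi(z_t)\le2\Phi(-z_t)+\Delta$ in case (b). Its opening calculation therefore gives both claims.

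Finally, $\tau^{(T_0)}=0$, so every variable passes the two-sided test at $t=T_0+1$ and the gain is $1$. The gain claimed in (1) tends to $(1-\delta^*)/(1-p_0/2)$, which exceeds $1$ when $\delta^*<p_0/2$. $\square$

## References

[1] Z. Dai, A. Desai, R. Heckel and A. Shrivastava. Active Sampling Count Sketch (ASCS) for Online Sparse Estimation of a Trillion Scale Covariance Matrix. *SIGMOD*, 2021. arXiv:2010.15951.

[2] M. Charikar, K. Chen and M. Farach-Colton. Finding Frequent Items in Data Streams. *ICALP*, 2002.

[3] E. Cohen, J. Nelson, T. Sarlós and U. Stemmer. Tricking the Hashing Trick: A Tight Lower Bound on the Robustness of CountSketch to Adaptive Inputs. arXiv:2207.00956.

[4] J. Haupt, R. Castro and R. Nowak. Distilled Sensing: Adaptive Sampling for Sparse Detection and Estimation. arXiv:1001.5311.

[5] M. L. Malloy and R. D. Nowak. Sequential Testing for Sparse Recovery. arXiv:1212.1801.
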